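# Breaking BAD in Two Lemmas: A Short Convergence Proof for Gather and Scatter Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergisi, Massny, and Bitar (2026) introduced `GatScHA`, a family of Byzantine-robust aggregation rules for heterogeneous federated learning. Their main theorem states that the stochastic heavy-ball method, run with any rule of the family, reaches a neighborhood of stationarity on smooth non-convex losses. Its proof combines a multi-step estimate of the aggregation error with an imported Lyapunov analysis. We give a self-contained proof from two short lemmas. The idea is to compare the aggregate with the momentum of the exact global gradients. Two intersecting balls bound the error from this reference, and a change of variables then turns the algorithm into gradient descent with errors. We recover the stochastic and the deterministic convergence theorems at full strength, with smaller constants. In the stochastic theorem, the asymptotic error drops from $360\zeta^2$ to $39\zeta^2$.

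## 1 Introduction

In federated learning (FL), a server trains a model from updates that clients compute on their own data. If some clients are Byzantine, the server must aggregate the updates robustly. This is harder when the data are heterogeneous, because even the honest updates then disagree.

The `GatScHA` framework of Ergisi et al. (2026) discards the $f$ most isolated of the $N$ updates and reweights the others. Their main result (their Theorem 3.3) concerns the distributed stochastic heavy-ball method (D-SHB). In the notation recalled below, take $\gamma=\min\{\frac1{24L},\frac C{\sqrt T}\}$ and $\beta=\sqrt{1-24\gamma L}$, where $0<C\le 1/\big(\frac1{N-f}+12+6(N-f+1)\big)$. Then every `GatScHA` scheme satisfies

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_{\mathcal H}(\boldsymbol\theta^{(t)})\|^2\le 360\zeta^2+\frac{9\mathcal L_1+288L\sigma^2C}{C\sqrt T}+\frac{216L\mathcal L_1}{T}+\frac{288L\sigma^2C}{T^{3/2}(N-f)}. \tag{1}
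$$

For distributed gradient descent (D-GD) with a constant learning rate $\gamma\le\frac1{4L}$, a separate argument (their Theorem 3.2) gives

$$
\frac1T\sum_{t=1}^T\|\nabla\mathcal L_{\mathcal H}(\boldsymbol\theta^{(t)})\|^2\le 20(1+2\gamma L)\zeta^2+\frac{4\mathcal L_1}{\gamma T}. \tag{2}
$$

The proof of (1) follows the usual route for robust momentum methods. It tracks the deviation of the honest momentum from the gradient through a recursion coupled to the loss and to the aggregation error. *Can the theorem be proved without this recursion?*

**Contributions** We prove (1) and (2) by one argument with two steps.

1. The honest updates lie in a small ball around the *noise-free momentum*, that is, the momentum of the exact global gradients. The aggregate lies in the concentric ball of three times the radius.
2. Shifting the model by a multiple of the noise-free momentum removes the momentum from the iteration. The ordinary descent inequality then applies on every sample path.

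The proof needs no recursion for the momentum deviation and no Lyapunov function beyond the loss. It also avoids case distinctions on which clients are discarded and computations with the aggregation weights. Its only probabilistic step is the variance of a geometrically weighted sum. No result from the literature on robust learning or momentum methods is assumed.

## 2 System Model and Related Work

We first recall the setting of Ergisi et al. (2026) and then place the argument among earlier ones.

### 2.1 System Model

**Notation** We write $[N]=\{1,\dots,N\}$ and use the Euclidean norm $\|\cdot\|$. For a sequence $\boldsymbol x=(\boldsymbol x^{(t)})_{t=1}^T$ of vectors or scalars and a momentum parameter $\beta\in[0,1)$, set

$$
\|\boldsymbol x\|_T\triangleq\Big(\frac1T\sum_{t=1}^T\|\boldsymbol x^{(t)}\|^2\Big)^{1/2},\qquad (M\boldsymbol x)^{(t)}\triangleq(1-\beta)\sum_{j=0}^{t-1}\beta^j\boldsymbol x^{(t-j)}.
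$$

Thus $\|\cdot\|_T$ is a norm on sequences. The momentum operator $M$ is linear, and its weights are nonnegative and sum to at most one. With $(M\boldsymbol x)^{(0)}=0$, it satisfies $(M\boldsymbol x)^{(t)}=\beta(M\boldsymbol x)^{(t-1)}+(1-\beta)\boldsymbol x^{(t)}$.

**Learning Objective** Each client $k$ in the honest set $\mathcal H\subseteq[N]$ has a loss $\mathcal L_k:\mathbb R^d\to\mathbb R$. The objective is $\mathcal L_{\mathcal H}\triangleq\frac1{|\mathcal H|}\sum_{k\in\mathcal H}\mathcal L_k$. Training starts from a given model $\boldsymbol\theta^{(1)}$ with initial gap $\mathcal L_1\triangleq\mathcal L_{\mathcal H}(\boldsymbol\theta^{(1)})-\inf\mathcal L_{\mathcal H}<\infty$.

In round $t$, an honest client computes an estimate $\boldsymbol g_k^{(t)}$ of $\nabla\mathcal L_k(\boldsymbol\theta^{(t)})$ and sends $\boldsymbol m_k^{(t)}=(M\boldsymbol g_k)^{(t)}$. This is D-SHB. D-GD is the case of exact gradients and $\beta=0$.

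**Threat Model** At most $f<N/2$ clients are malicious. They may collude, observe all honest updates, and send arbitrary vectors. We abbreviate $n\triangleq N-f$, so that $|\mathcal H|\ge n$ and $2n>N$.

**Robust Aggregation** From the $N$ received vectors, the server forms an aggregate $\hat{\boldsymbol m}^{(t)}$ and sets $\boldsymbol\theta^{(t+1)}=\boldsymbol\theta^{(t)}-\gamma\hat{\boldsymbol m}^{(t)}$.

### 2.2 Related Work and Motivation

The standard analysis of robust aggregation with local momentum was developed by Karimireddy et al. (2021), Farhadkhani et al. (2022), and Allouah et al. (2023). It bounds the distance from the aggregate to the mean honest momentum and derives a recursion for the distance from that mean to the gradient. A tuned Lyapunov function then balances the recursion against a descent inequality. Ruan et al. (2026) extend such guarantees to more general heterogeneity. The only earlier proof of (1) that we know is that of Ergisi et al. (2026), who prove the aggregation bound for `GatScHA` and quote the remaining steps from Allouah et al. (2023).

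Two recent works are close in spirit to ours. Gaucher et al. (2026) cast Byzantine-robust optimization as optimization with inexact gradients. Otsuka et al. (2026, Appendix C.1) analyze robust momentum through a virtual iterate, the point reached in one step if the aggregate is replaced by the mean honest momentum. Their substitution removes the aggregation error and keeps the momentum. Ours removes the momentum and keeps the error.

Our tools have classical sources. The factor-three argument with two balls is that of the metric median of Hsu & Sabato (2016, Section 3.2), which goes back to Nemirovski & Yudin (1983); see also the center of attention of Nissim et al. (2007). Yi et al. (2024) use the same radii for Byzantine aggregation. The shifted heavy-ball iterate appears in Ghadimi et al. (2015), and Yang et al. (2016) apply it to non-convex losses with bounded gradients. Liu et al. (2020) remove that boundedness assumption by a Lyapunov analysis, and their Lemma 1 is the variance bound around the noise-free momentum that we use. Bounding the largest honest noise by a sum over clients follows Farhadkhani et al. (2022).

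Our contribution is to use the noise-free momentum both as the center of the ball and as the shift. The shift then consists of exact gradients only, so its size is bounded by a small multiple of the very quantity we want to estimate. A triangle inequality closes the argument.

## 3 Convergence via the Noise-Free Momentum

### 3.1 The `GatScHA` Framework

Let $r_k$ be the smallest radius for which the closed ball around $\boldsymbol m_k$ contains the updates of at least $n$ clients, counting client $k$. The gather score of client $k$ is $1/r_k^2$, possibly with a small constant added to the denominator. A `GatScHA` scheme retains the $n$ clients with the smallest radii, breaking ties arbitrarily. It averages their updates with weights proportional to the product of the gather score and a nonnegative scatter score.

We use only the following property, so all scatter scores are covered at once:

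> The aggregate is a convex combination of the updates of $n$ clients with the smallest radii $r_k$.

### 3.2 Theoretical Guarantees

We assume the following for every $k\in\mathcal H$. The proofs are in Appendix A.

- **(A1)** $\nabla\mathcal L_k$ is $L$-Lipschitz, where $L>0$.
- **(A2)** $\|\nabla\mathcal L_k(\boldsymbol\theta)-\nabla\mathcal L_{\mathcal H}(\boldsymbol\theta)\|\le\zeta$ for all $\boldsymbol\theta$.
- **(A3)** Given the history before round $t$, the noise $\boldsymbol\eta_k^{(t)}\triangleq\boldsymbol g_k^{(t)}-\nabla\mathcal L_k(\boldsymbol\theta^{(t)})$ has mean zero and expected squared norm at most $\sigma^2$.

These are the assumptions of Ergisi et al. (2026), except that we do not require the noise of different clients to be independent.

Define the exact gradient, the noise-free momentum, and the error by

$$
\boldsymbol v^{(t)}\triangleq\nabla\mathcal L_{\mathcal H}(\boldsymbol\theta^{(t)}),\qquad \boldsymbol u\triangleq M\boldsymbol v,\qquad \boldsymbol e\triangleq\hat{\boldsymbol m}-\boldsymbol u.
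$$

All three are evaluated along the actual trajectory. The quantity to be bounded is $\|\boldsymbol v\|_T^2$.

**Lemma 3.1** (Robustness of `GatScHA`)**.** *Under (A2) and (A3), for any `GatScHA` scheme there are random variables $Z^{(t)}\ge0$ such that*

$$
\|\boldsymbol e^{(t)}\|\le3\zeta+3Z^{(t)}\qquad\text{and}\qquad\mathbb E\big[(Z^{(t)})^2\big]\le n\,\frac{1-\beta}{1+\beta}\,\sigma^2.
$$

The second lemma is deterministic and holds for arbitrary aggregates.

**Lemma 3.2** (Heavy ball with arbitrary errors)**.** *Assume (A1) and $0<\gamma\le1/L$, and let $\lambda\triangleq\frac{\gamma L\beta}{1-\beta}$. On every sample path,*

$$
(1-2\lambda)\|\boldsymbol v\|_T\le\sqrt{\frac{2\mathcal L_1}{\gamma T}}+\|\boldsymbol e\|_T.
$$

Together, the lemmas give

$$
(1-2\lambda)\|\boldsymbol v\|_T\le\sqrt{\frac{2\mathcal L_1}{\gamma T}}+3\zeta+3\|Z\|_T. \tag{3}
$$

Both theorems follow by squaring this inequality.

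**Theorem 3.3** (Convergence with D-GD)**.** *Assume (A1) and (A2). For any `GatScHA` scheme, $T\ge1$, and $0<\gamma\le1/L$, D-GD satisfies*

$$
\frac1T\sum_{t=1}^T\|\nabla\mathcal L_{\mathcal H}(\boldsymbol\theta^{(t)})\|^2\le\Big(3\zeta+\sqrt{\frac{2\mathcal L_1}{\gamma T}}\Big)^2\le18\zeta^2+\frac{4\mathcal L_1}{\gamma T}.
$$

**Theorem 3.4** (Convergence with D-SHB)**.** *Assume (A1)–(A3). Let $T\ge1$, $0<C\le\frac1{6(N-f)}$, $\gamma=\min\{\frac1{24L},\frac C{\sqrt T}\}$, and $\beta=\sqrt{1-24\gamma L}$. For any `GatScHA` scheme, D-SHB satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L_{\mathcal H}(\boldsymbol\theta^{(t)})\|^2\le39\zeta^2+\frac{9\mathcal L_1+156L\sigma^2C}{C\sqrt T}+\frac{216L\mathcal L_1}{T}.
$$

The ranges of $\gamma$ and $C$ contain those in (2) and (1), and each term is at most its counterpart there. Hence Theorem 3.3 implies (2) and Theorem 3.4 implies (1).

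Lemma 3.2 also replaces the Lyapunov analysis for other aggregation rules. We illustrate this with the $(f,\kappa)$-robust rules of Allouah et al. (2023). The theorems above do not depend on this corollary.

**Corollary 3.5** (Other robust rules)**.** *Assume (A1)–(A3) and $|\mathcal H|=n$, and let the honest noises in each round be independent given the history. Suppose that the rule satisfies $\|\hat{\boldsymbol m}-\boldsymbol m_{\mathcal H}\|^2\le\frac\kappa n\sum_{k\in\mathcal H}\|\boldsymbol m_k-\boldsymbol m_{\mathcal H}\|^2$, where $\boldsymbol m_{\mathcal H}$ is the mean honest update. If $0<\gamma\le1/L$ and $\lambda<1/2$, then*

$$
(1-2\lambda)\sqrt{\mathbb E\|\boldsymbol v\|_T^2}\le\sqrt{\frac{2\mathcal L_1}{\gamma T}}+\sqrt\kappa\,\zeta+\Big(\sqrt\kappa+\frac1{\sqrt n}\Big)\sigma\sqrt{\frac{1-\beta}{1+\beta}}.
$$

With $\gamma$ and $\beta$ as in Theorem 3.4, this yields the known rate $\mathbb E\|\boldsymbol v\|_T^2=\mathcal O(\kappa\zeta^2+1/\sqrt T)$.

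## 4 Limitations and Discussion

Like the original theorems, our results concern a constant learning rate and one local step per round.

We bypass Lemma 3.1 and Corollary 3.4 of Ergisi et al. (2026), which measure the error from the mean honest momentum, and we do not reprove them. This also avoids a delicate step in their Appendix A.1, where an expectation bound for a fixed pair of honest clients is applied to a pair that depends on the realized updates. Our ball contains $n$ honest updates simultaneously, before any expectation is taken.

The limiting gradient norm $3\zeta$ in Theorem 3.3 cannot be lowered for the whole framework. Take $N=3$, $f=1$, $d=1$, and honest losses $\frac L2\theta^2\pm\zeta\theta$ with $\zeta>0$. Start where the global gradient equals some $p\in(\zeta,3\zeta)$, and let the malicious client send $0$. The updates $0$, $p-\zeta$, and $p+\zeta$ have radii $p-\zeta$, $p-\zeta$, and $2\zeta$, so the first two are retained. If the scatter score puts all weight on the retained update of least norm, the model never moves. We make no optimality claim for the constants in Theorem 3.4.

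## 5 Conclusion

The convergence theorems for `GatScHA` follow from the intersection of two majorities, one variance computation, and the descent inequality. Measuring the error from the noise-free momentum lets these three facts combine directly. It gives a single proof for D-GD and D-SHB and improves both bounds.

## A Proofs

### A.1 Proof of Lemma 3.1

Fix a set $\mathcal G$ of $n$ honest clients. Put $\boldsymbol z_k\triangleq M\boldsymbol\eta_k$ and $Z^{(t)}\triangleq\big(\sum_{k\in\mathcal G}\|\boldsymbol z_k^{(t)}\|^2\big)^{1/2}$. By (A3), the noises of different rounds are orthogonal in expectation, so

$$
\mathbb E\|\boldsymbol z_k^{(t)}\|^2\le(1-\beta)^2\sum_{j\ge0}\beta^{2j}\sigma^2=\frac{1-\beta}{1+\beta}\sigma^2. \tag{4}
$$

Summing over $\mathcal G$ gives the second claim.

By linearity, $\boldsymbol m_k-\boldsymbol u=M\big(\nabla\mathcal L_k(\boldsymbol\theta)-\boldsymbol v\big)+\boldsymbol z_k$. The weights of $M$ sum to at most one, so (A2) gives

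$$
\|\boldsymbol m_k^{(t)}-\boldsymbol u^{(t)}\|\le\zeta+\|\boldsymbol z_k^{(t)}\|\le R\triangleq\zeta+Z^{(t)}\qquad\text{for all }k\in\mathcal G. \tag{5}
$$

The $n$ updates from $\mathcal G$ are therefore within $2R$ of one another, and each has radius $r_k\le2R$. Since the scheme retains the $n$ smallest radii, every retained update also has $n$ updates within distance $2R$ of it. As $2n>N$, one of these comes from $\mathcal G$. So every retained update is within $3R$ of $\boldsymbol u^{(t)}$, and so is their convex combination $\hat{\boldsymbol m}^{(t)}$. $\square$

### A.2 Proof of Lemma 3.2

Define the shifted model and its gradient by

$$
\boldsymbol y^{(t)}\triangleq\boldsymbol\theta^{(t)}-\frac{\gamma\beta}{1-\beta}\boldsymbol u^{(t-1)},\qquad\boldsymbol a^{(t)}\triangleq\nabla\mathcal L_{\mathcal H}(\boldsymbol y^{(t)}).
$$

Then $\boldsymbol y^{(1)}=\boldsymbol\theta^{(1)}$. Since $\hat{\boldsymbol m}=\boldsymbol u+\boldsymbol e$,

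$$
\boldsymbol y^{(t+1)}-\boldsymbol y^{(t)}=-\gamma\Big(\frac{\boldsymbol u^{(t)}-\beta\boldsymbol u^{(t-1)}}{1-\beta}+\boldsymbol e^{(t)}\Big)=-\gamma\big(\boldsymbol v^{(t)}+\boldsymbol e^{(t)}\big).
$$

The loss $\mathcal L_{\mathcal H}$ is $L$-smooth and $\gamma L\le1$, so

$$
\begin{aligned}
\mathcal L_{\mathcal H}(\boldsymbol y^{(t+1)})-\mathcal L_{\mathcal H}(\boldsymbol y^{(t)})&\le-\gamma\big\langle\boldsymbol a^{(t)},\boldsymbol v^{(t)}+\boldsymbol e^{(t)}\big\rangle+\frac\gamma2\|\boldsymbol v^{(t)}+\boldsymbol e^{(t)}\|^2\\
&=\frac\gamma2\Big(\|\boldsymbol v^{(t)}+\boldsymbol e^{(t)}-\boldsymbol a^{(t)}\|^2-\|\boldsymbol a^{(t)}\|^2\Big).
\end{aligned}
$$

Summed over $t\in[T]$, the left side telescopes to at least $-\mathcal L_1$. Hence

$$
\|\boldsymbol a\|_T^2\le\frac{2\mathcal L_1}{\gamma T}+\|\boldsymbol v+\boldsymbol e-\boldsymbol a\|_T^2. \tag{6}
$$

By (A1), $\|\boldsymbol v^{(t)}-\boldsymbol a^{(t)}\|\le\lambda\|\boldsymbol u^{(t-1)}\|$. Delaying a sequence, by padding it with zeros and truncating at $T$, does not increase $\|\cdot\|_T$. The sequence $\boldsymbol u=M\boldsymbol v$ is a combination of delayed copies of $\boldsymbol v$ with nonnegative weights of sum at most one. Thus

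$$
\|\boldsymbol v-\boldsymbol a\|_T\le\lambda\|\boldsymbol u\|_T\le\lambda\|\boldsymbol v\|_T. \tag{7}
$$

Take square roots in (6), and apply the triangle inequality and (7) on each side:

$$
(1-\lambda)\|\boldsymbol v\|_T\le\|\boldsymbol a\|_T\le\sqrt{\frac{2\mathcal L_1}{\gamma T}}+\|\boldsymbol e\|_T+\lambda\|\boldsymbol v\|_T.\qquad\square
$$

### A.3 Proof of Theorem 3.3

Here $\lambda=0$ and $Z=0$. Square (3) and use $(x+y)^2\le2x^2+2y^2$. $\square$

### A.4 Proof of Theorem 3.4

Since $1-\beta^2=24\gamma L$, we have $\lambda=\frac{\beta(1+\beta)}{24}\le\frac1{12}$ and $\frac{1-\beta}{1+\beta}\le24\gamma L$. Lemma 3.1 and $n\gamma\le\frac{nC}{\sqrt T}\le\frac1{6\sqrt T}$ give

$$
\mathbb E\|Z\|_T^2\le24n\gamma L\sigma^2\le\frac{4L\sigma^2}{\sqrt T}.
$$

Square (3), use $1-2\lambda\ge\frac56$ and $(x+y+z)^2\le3(x^2+y^2+z^2)$, and take expectations:

$$
\mathbb E\|\boldsymbol v\|_T^2\le\frac{108}{25}\Big(\frac{2\mathcal L_1}{\gamma T}+9\zeta^2+\frac{36L\sigma^2}{\sqrt T}\Big)\le\frac{9\mathcal L_1}{\gamma T}+39\zeta^2+\frac{156L\sigma^2}{\sqrt T}.
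$$

The theorem follows from $\frac1\gamma\le24L+\frac{\sqrt T}C$. $\square$

### A.5 Proof of Corollary 3.5

Take $\mathcal G=\mathcal H$ in (4) and (5), which do not depend on the aggregation rule. The mean minimizes the sum of squared distances, so

$$
\|\hat{\boldsymbol m}^{(t)}-\boldsymbol m_{\mathcal H}^{(t)}\|\le\Big(\frac\kappa n\sum_{k\in\mathcal H}\|\boldsymbol m_k^{(t)}-\boldsymbol u^{(t)}\|^2\Big)^{1/2}\le\sqrt\kappa\Big(\zeta+\frac{Z^{(t)}}{\sqrt n}\Big).
$$

Moreover, $\boldsymbol m_{\mathcal H}^{(t)}-\boldsymbol u^{(t)}=\frac1n\sum_{k\in\mathcal H}\boldsymbol z_k^{(t)}$. By (A3) and conditional independence, the summands are orthogonal in expectation. So (4) bounds the expected squared norm of this average by $\frac{1-\beta}{1+\beta}\frac{\sigma^2}n$. Insert $\boldsymbol e=(\hat{\boldsymbol m}-\boldsymbol m_{\mathcal H})+(\boldsymbol m_{\mathcal H}-\boldsymbol u)$ into Lemma 3.2 and apply Minkowski's inequality. $\square$
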